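# Which Processes Admit Universal Multiclass Online Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

For an arbitrary concept class with countably many labels, we characterize the instance processes that admit universal online learning. This answers an open question of Hanneke and Wang (2026). Unlike in binary classification, the realizable and agnostic problems have different answers. A process is learnable in the realizable setting if and only if, under every prior on targets, the typical label sequences along almost every path have sublinear branching dimension. The same dimension determines exactly which mistake rates are achievable. A process is learnable in the agnostic setting if and only if these sequences have sublinear level-constrained Littlestone dimension. It follows that the transductive trichotomy still holds when only the law of the instances is known. We also settle universal transductive learning under bandit feedback, where a trichotomy holds with strictly fewer learnable classes.

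## 1 Introduction

In online classification, a learner receives instances one at a time and must guess each label before seeing it. Success requires an assumption on the concept class $\mathcal H$, on the process $\mathbb X$ that generates the instances, or on both. We determine the weakest such assumption: we characterize the pairs $(\mathcal H,\mathbb X)$ for which some learner drives its error frequency to zero on every target.

**Learning under Minimal Assumptions.** Hanneke (2021) posed this problem for the class of all measurable functions, and Blanchard (2022) solved that case. Hanneke and Wang (2024) treated arbitrary binary classes. Their condition asks that subexponentially many fixed experts approximate the target, and it governs both the realizable and the agnostic setting. Hanneke and Wang (2026) showed that this condition is no longer necessary with infinitely many labels, and asked for the correct one (their Open Question 1). The difficulty is that a single label can carry unbounded information while costing only one mistake. Covering numbers and entropy therefore stop measuring the hardness of prediction.

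**Transductive Online Learning.** In the model of Ben-David et al. (1997), the learner sees the instance sequence in advance. Hanneke et al. (2024) described its uniform multiclass rates through two dimensions, the branching dimension and the level-constrained Littlestone (LCL) dimension. Hanneke and Wang (2026) proved a universal trichotomy and, on countable instance spaces, identified the classes under which *all* processes are learnable. These results take the worst case over instances. They do not say which processes are learnable when some are not.

**Bandit Feedback.** In the standard universal online model, Hanneke et al. (2025) showed that being told only whether a guess was correct is as good as seeing the label. Hanneke and Wang (2026) left the transductive case open.

Informally, our results are as follows.

- A process is learnable with $O(R(T))$ mistakes exactly when its typical branching dimension is $O(R(T))$. The same holds with $o(T)$.
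- A process is agnostically learnable exactly when its typical LCL dimension is $o(T)$. This condition is strictly stronger.
- If $\mathcal H$ is transductively learnable, every known process on any instance space is learnable with $O(\log T)$ mistakes and $\tilde O(\sqrt T)$ regret. The previous bounds were $O(T^{3/4}\sqrt{\log T})$ and $o(T)$.
- Under bandit feedback the transductive rates are constant, logarithmic or linear, and there is exactly one new obstruction to learning.

The characterizations require two steps. The first passes from learning almost every target of each prior to learning all targets. For this we combine a finite-horizon minimax theorem with a Cantor–Bendixson argument. The argument is modelled on the construction of measures on sets of positive packing dimension (Joyce and Preiss, 1995), a dimension that Athreya et al. (2007) relate to prediction. Decompositions into uniformly learnable pieces also appear in Wu and Santhanam (2020). Ryabko (2017) compares Bayesian and minimax prediction under log loss.

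The second step is our main technical contribution. The dimensions refer to future instances, which an agnostic adversary may know but the learner does not. Earlier algorithms count shattered sets of future rounds (Alon et al., 2021; Hanneke et al., 2024). Our learner uses only short lists of labels that are likely under a posterior, and the count enters only in the analysis. Brukhim et al. (2022) used lists to handle infinite label spaces in PAC learning.

**Organization of the paper.** Section 2 states the results, and Section 3 gives separating examples. Sections 4 and 5 prove the two characterizations. Section 6 treats worst-case rates and bandit feedback. The two longest proofs are in the appendices.

## 2 Preliminaries and Main Results

**Model Setting.** The instance space $\mathcal X$ carries a countably generated $\sigma$-algebra, the label space is $\mathcal Y=\mathbb N$, and $\mathcal H$ is any nonempty set of measurable functions $\mathcal X\to\mathcal Y$. Let $\mathbb X=(X_t)_{t\ge1}$ be any stochastic process in $\mathcal X$. A measurable function $f$ is a *target* if, almost surely, every finite prefix of $(X_t,f(X_t))_t$ is consistent with a member of $\mathcal H$.

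Learners are measurable. They may depend on $\mathcal H$ and on the law of $\mathbb X$, but they see instances only as these arrive. Hidden constants may depend on the target and the sample path. A *rate* is any function $\mathbb N\to[1,\infty)$. We write $[T]=\{1,\dots,T\}$ and $\log=\log_2$.

In the realizable setting, $Y_t=f(X_t)$. The learner predicts $\hat Y_t$ from $(X_{\le t},Y_{<t})$ and possibly an independent random seed. The process *admits universal online learning* if some learner makes $o(T)$ mistakes in the first $T$ rounds, almost surely, for every target.

In the agnostic setting, the learner computes a distribution $p_t$ from $(X_{\le t},Y_{<t})$ and draws $\hat Y_t\sim p_t$ with fresh randomness. The label $Y_t$ is arbitrary. It may depend on the whole of $\mathbb X$ and on earlier predictions. The regret against $f$ is
$$\mathrm{Reg}_T=\sum_{t\le T}\big(\mathbb I[\hat Y_t\ne Y_t]-\mathbb I[f(X_t)\ne Y_t]\big).$$
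The process *admits agnostic universal online learning* if some learner has $\limsup_T \mathrm{Reg}_T/T\le0$ almost surely, for every target and every label process. Replacing $\mathbb I[\hat Y_t\neq Y_t]$ by $1-p_t(Y_t)$ gives the *averaged regret*. By Azuma's inequality, the two differ by $O(\sqrt{T\log T})$ almost surely.

We use the dimensions of Hanneke et al. (2024) along a fixed sequence. For a finite label string $s$, let $[s]$ be the set of its infinite extensions.

**Definition 2.1 (Dimensions).** Let $E\subseteq\mathcal Y^{\mathbb N}$.

1. The *branching dimension* $B_T(E)$ is at least $0$ if $E\neq\emptyset$. It is at least $k+1$ if there are a string $s$ of length less than $T$ and labels $a\ne b$ such that $B_T(E\cap[sa])\ge k$ and $B_T(E\cap[sb])\ge k$.
2. A nonempty $E$ *shatters* the empty set. It shatters $\{t_1<\dots<t_k\}$ if there are labels $a\ne b$ such that $E\cap\{y_{t_1}=a\}$ and $E\cap\{y_{t_1}=b\}$ both shatter $\{t_2,\dots,t_k\}$. The *LCL dimension* $D_T(E)$ is the largest size of a shattered subset of $[T]$.

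Let $\sigma(E,I)$ be the number of subsets of $I$ that $E$ shatters. If $t$ precedes all of $I$ and $a\ne b$, then
$$\sigma(E\cap\{y_t=a\},I)+\sigma(E\cap\{y_t=b\},I)\le\sigma(E,I\cup\{t\}).\tag{1}$$
Indeed, a set counted twice on the left is shattered by $E$ both with and without $t$. Induction gives, for nonempty $E$,
$$2^{B_T(E)}\le\sigma(E,[T])\le\sum_{i\le D_T(E)}\binom Ti.\tag{2}$$

**Definition 2.2 (Growth).** A *prior* is a jointly measurable map $F:\Omega\times\mathcal X\to\mathcal Y$, where $\Omega$ is a probability space and every $F(\omega,\cdot)$ is a target. We draw $\omega$ independently of $\mathbb X$. For a path $x=(x_t)_t$, let $\mu_x$ be the law of $(F(\omega,x_t))_t$.

The pair $(\mathcal H,\mathbb X)$ has *branching growth* $o(T)$ if, for every prior and almost every path $x$, the measure $\mu_x$ is carried by countably many sets $E$, each satisfying $B_T(E)=o(T)$. Branching growth $O(R)$ is defined in the same way. *LCL growth* is defined with $D_T$ in place of $B_T$.

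**Theorem 2.3.** *The process $\mathbb X$ admits universal online learning if and only if $(\mathcal H,\mathbb X)$ has branching growth $o(T)$. For every rate $R$, some learner makes $O(R(T))$ mistakes almost surely on every target if and only if the branching growth is $O(R)$.*

**Theorem 2.4.** *The process $\mathbb X$ admits agnostic universal online learning if and only if $(\mathcal H,\mathbb X)$ has LCL growth $o(T)$. If the LCL growth is $O(R)$, some learner has regret at most $O(\sqrt{TR(T)}\log^2T)$ almost surely, for every target and every label process.*

Our worst-case results are stated in terms of trees. Indifference is due to Bousquet et al. (2023), and LCLL trees to Hanneke and Wang (2026).

**Definition 2.5 (Trees).** Consider an infinite rooted tree. Each node $v$ carries a tuple of instances $x_v$, and each edge leaving $v$ carries a labeling of $x_v$. The tree is an *indifferent tree for $\mathcal H$* if there are concepts $h_v\in\mathcal H$ such that:

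- $h_v$ agrees with the edges on the path from the root to $v$;
- $h_w(x_v)=h_u(x_v)$ whenever $v$ precedes $u$ in breadth-first order and $w$ descends from $u$.

The type of the tree depends on its nodes at each depth $k\ge0$.

- *Littlestone:* one instance, with two distinct labels.
- *LCLL:* $k+1$ instances, with $2^{k+1}$ labelings that shatter all $k+1$ positions.
- *Wide:* one instance, with $k+2$ distinct labels.

Hanneke and Wang (2026) prove two lower bounds for deterministic sequences. An infinite indifferent Littlestone tree rules out $o(\log T)$ mistakes, and an infinite indifferent LCLL tree rules out $o(T)$ mistakes. The following mistake bounds match them.

**Corollary 2.6.** *If $\mathcal H$ has no infinite indifferent LCLL tree, every process can be learned with $O(\log T)$ mistakes, and agnostically with regret at most $O(\sqrt T\log^2T)$, almost surely. If $\mathcal H$ has no infinite indifferent Littlestone tree, every process can be learned with finitely many mistakes almost surely.*

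In the transductive bandit model, the learner knows a deterministic sequence $x$ and observes only $\mathbb I[\hat Y_t=Y_t]$. Here mistakes and regret are taken in expectation over the learner's randomness.

**Theorem 2.7.** *Universal transductive learning with bandit feedback obeys the following trichotomy.*

1. *If $\mathcal H$ has no infinite indifferent Littlestone tree, $O(1)$ mistakes are achievable.*
2. *If it has such a tree, but neither an infinite indifferent LCLL tree nor an infinite indifferent wide tree, the optimal rate is $\Theta(\log T)$.*
3. *If it has an infinite indifferent LCLL or wide tree, no learner guarantees $o(T)$ mistakes.*

*In the first two cases, agnostic regret $O(\sqrt T\log^{3/2}T)$ is achievable against every realizable label sequence.*

## 3 Examples

**Example 3.1 (Learnable, but not agnostically).** Let $X_t=t$, and split $\mathbb N$ into blocks $\{2^k,\dots,2^{k+1}-1\}$. A concept takes arbitrary values in $\{1,2\}$, except at the first point of each block, where its label encodes its values on the rest of the block. A realizable learner needs only one mistake per block.

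An agnostic adversary replaces each code by a label that the learner is very unlikely to predict. Elsewhere it picks whichever of $1,2$ the learner is less likely to predict. Some concept is wrong only $O(\log T)$ times, so the averaged regret is at least $T/2-O(\log T)$. Thus the equivalence of the two settings, proved for binary classes by Hanneke and Wang (2024), fails for infinitely many labels.

**Example 3.2 (A learnable process with no learnable path).** Let $U_k$ be independent and uniform on $[2^k]$. Stage $k$ of the process shows an instance $z_k$, followed by the instances $(k,U_k,j)$ for $j\in[2^k]$. A concept has $h(z_k)\in[2^k]$. Its value $h(k,u,j)$ is arbitrary in $\{1,2\}$ if $u=h(z_k)$, and is $1$ otherwise.

The targets are exactly these concepts. By Borel–Cantelli, each has $h(z_k)=U_k$ only finitely often, so always predicting $1$ costs $O(\log T)$ mistakes. On a fixed path, however, the concepts with $h(z_k)=U_k$ for all $k$ label all remaining instances arbitrarily. So no path is learnable, and the priors in Definition 2.2 cannot be replaced by the set of all realizable labelings.

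**Example 3.3 (Bandit feedback is strictly harder).** Let $\mathcal X$ be the nodes of a tree in which each node at depth $k$ has $k+2$ children. For an infinite branch $b$, let $h_b(v)=j+1$ if $b$ passes through the $j$-th child of $v$, and let $h_b(v)=1$ if $b$ misses $v$. This class has an infinite indifferent wide tree.

It shatters no ordered pair $(v,w)$. One of the two labels at $v$ must name a child. For $w$ to take two values given that label, $w$ must lie in the subtree of that child. Every other label at $v$ then forces the label $1$ at $w$. So the class is learnable with $O(\log T)$ mistakes under full feedback, but is not learnable under bandit feedback.

## 4 Realizable Setting

We allow erased labels from the start, because Section 5 needs them. For $S\subseteq\mathbb N$, let $y^S$ be $y$ with the entries outside $S$ replaced by $*$. For a deterministic learner $A$, put
$$M_T^S(A)=\big|\{t\in S\cap[T]:A_t(x_{\le t},y^S_{<t})\ne y_t\}\big|,\qquad M_T=M_T^{\mathbb N},\qquad M_T^*=\max_S M_T^S.$$

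### 4.1 From Priors to All Targets

A *potential* is a measurable function $W$ from finite histories, with labels in $\mathcal Y\cup\{*\}$, to $[0,1]$ that obeys the following rule. If its current value is $w$, then for every next instance its possible next values satisfy
$$w_a\le w\quad(a\in\mathcal Y\cup\{*\}),\qquad w_a+w_b\le\tfrac32w\quad(a\ne b\text{ in }\mathcal Y).$$
Potentials are closed under pointwise $\liminf$ and under countable mixtures of total weight at most one.

Every learner gives the potential $2^{-\text{mistakes}}$. Conversely, given $W$, predict the unique label with $w_a>\frac34w$ if there is one, and predict $1$ otherwise. Each mistake multiplies $W$ by at most $3/4$, so this learner makes at most $3\log(1/W)$ mistakes. Mixing potentials yields the weighted majority bound of Littlestone and Warmuth (1994).

**Lemma 4.1.** *Given learners $A^i$ and weights $q_i>0$ with $\sum_iq_i\le1$, there is a learner $A$ such that $M_T^S(A)\le3\big(M_T^S(A^i)+\log(1/q_i)\big)$ for all $i,x,y,S,T$.*

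**Lemma 4.2.** *Let $\mathsf M$ be either $M$ or $M^*$, and let $R$ be a rate. Suppose that for every prior some learner has $\mathsf M_T=O(R(T))$ almost surely. Then a single learner has $\mathsf M_T=O(R(T))$ almost surely for every target. The same holds with $o(T)$ in place of $O(R(T))$.*

The proof, in Appendix A, removes every open set of targets that countably many uniform guarantees can cover. If anything remains, we find a hard finite prior in each of its open pieces and nest these priors into one that defeats every learner.

### 4.2 Necessity

**Lemma 4.3.** *If some learner has $M_T=O(R(T))$ almost surely for every target, the branching growth is $O(R)$. If some learner has $M_T^*=O(R(T))$ almost surely for every target, the LCL growth is $O(R)$. Both statements also hold with $o(T)$.*

*Proof.* Fix a prior. By Fubini's theorem we can fix the learner's seed so that, for almost every $x$, the bound holds for $\mu_x$-almost every $y$. Then $\mu_x$ is carried by countably many sets $E$ on which the bound is uniform. For $O(R)$, group the sequences by an integer upper bound on the hidden constant. For $o(T)$, use Egorov's theorem.

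An adversary can follow the recursion defining $B_T(E)$ and choose, at each branching, a label that the learner does not predict. Hence $B_T(E)\le\max_{y\in E}M_T$. Doing the same on a shattered set $S$, with all other labels erased, gives $D_T(E)\le\max_{y\in E}M_T^*$. ∎

### 4.3 Sufficiency

*Proof of Theorem 2.3.* Necessity is Lemma 4.3. For sufficiency, fix a prior. Let the *Bayes rule* predict the most likely value of $y_t$ given $y_{<t}$ under $\mu_x$, with ties going to the smaller label. The law of $y_{\le t}$ depends only on $x_{\le t}$, so this is a valid learner.

Fix $x$ and a nonempty set $E$. For $k\ge0$, let $T_k=\sup\{T\ge 0:B_T(E)\le k\}$, and write $B_\infty=\sup_TB_T$. Consider the rule that predicts a label $a$ maximizing $B_{T_k}(E\cap[y_{<t}a])$, as in Littlestone (1988). On $E$, each of its mistakes up to round $T_k$ lowers this dimension, so it makes at most $k$ of them. Mixing these rules with weights $2^{-k-1}$ gives a rule $A'$ with
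$$M_T(A')\le6B_T(E)+3\qquad\text{for all }T\text{ and all }y\in E.$$

The rule $A'$ depends on the whole path, but we use it only for comparison. Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15) implies that, for adapted events $G_t$ with conditional probabilities $u_t$, the quantities $1+\sum_{t\le T}\mathbb I[G_t]$ and $1+\sum_{t\le T}u_t$ have the same order almost surely. In every round, the conditional error probability of the Bayes rule is at most that of $A'$. So the Bayes rule makes $O(B_T(E)+1)$ mistakes for $\mu_x$-almost every $y\in E$.

Apply this to the countably many sets supplied by the growth condition. The Bayes rule achieves the required bound almost surely under its prior, and Lemma 4.2 completes the proof. ∎

## 5 Agnostic Setting

We first show that arbitrary corruptions reduce to erasures.

**Lemma 5.1.** *The process admits agnostic universal online learning if and only if some learner has $M_T^*=o(T)$ almost surely for every target. Moreover, every learner yields an agnostic learner with averaged regret at most $O\big(\sqrt{Tu\ln(2eT/u)}\big)$, where $u=\min\{T,M_T^*+1\}$.*

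*Proof.* We start with the regret bound, using experts as in Hanneke et al. (2023). For a finite set $J$, the expert $e_J$ predicts $A_t(X_{\le t},Y^J_{<t})$. Let $y_t=f(X_t)$, and define $J$ recursively by
$$t\in J\iff Y_t=y_t\ \text{ and }\ A_t(X_{\le t},y^J_{<t})\ne y_t.$$
Then $|J\cap[T]|=M_T^J\le u$. Up to round $T$, the expert $e_{J\cap[T]}$ errs only in rounds of $J$ and in rounds where $f$ errs.

Exponential weights over $N$ experts, tuned for $n$ rounds, has averaged regret at most $\sqrt{n\ln N}$ at every time up to $n$ (Cesa-Bianchi and Lugosi, 2006). For each power of two $n\ge2$, consider the epoch $n/2\le t<n$. For each $m\in[n]$, run this algorithm on the experts with $J\subseteq[n]$ and $|J|\le m$. There are at most $(en/m)^m$ of them. Combine these $n$ algorithms by exponential weights again.

Take $m=\min\{n,u\}$. Up to time $T$, each epoch with $n\le2T$ costs at most $2\sqrt{nu\ln(2eT/u)}$ more than $e_{J\cap[T]}$. Summing over epochs proves the bound, which is $o(T)$ when $u=o(T)$.

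For the converse, we use an analogue of the locking sequences of Blum and Blum (1975). Fix a successful agnostic learner, a target and $\varepsilon>0$. Given the path, call a label string $s$ *safe* if the averaged regret on every proper finite extension $z$ of $s$ is at most $\varepsilon|z|$.

If no string is safe, we can repeatedly pass to the first violating extension in a fixed enumeration. This defines labels that are a measurable function of $\mathbb X$ and force averaged regret above $\varepsilon T$ infinitely often. So a safe string exists almost surely.

For every string $s$, define a learner $A^s$ that simulates the agnostic learner and predicts a most likely label under $p_t$. It first feeds the simulation the labels of $s$. After that it feeds $y_t$ if $t\in S$, and otherwise the first label $a$ with $p_t(a)\le2^{-t}$.

Each of the first $|s|$ rounds contributes at least $-1$ to the averaged regret. A later erased round contributes at least $-2^{-t}$. A later round in $S$ contributes at least $0$, and at least $1/2$ if $A^s$ errs. For safe $s$ we therefore have
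$$M_T^*(A^s)\le2\varepsilon T+3|s|+2.$$
Mix all the learners $A^s$ by Lemma 4.1. The result has $\limsup_T M_T^*/T\le6\varepsilon$ almost surely, for every $\varepsilon$. ∎

The converse uses only labels that are functions of $\mathbb X$. It therefore also covers agnostic learners with a persistent seed, by averaging over the seed and applying the reverse Fatou lemma.

The next lemma gives a learner that withstands every erasure pattern without seeing future instances.

**Lemma 5.2.** *For every prior there is a learner with an independent seed $\xi$ that has the following property. Let $x$ be any path, let $E\subseteq\mathcal Y^{\mathbb N}$ be nonempty, and put $m_T=\lceil2\log(T\sigma(E,[T]))\rceil$. For $y\sim\mu_x$, almost surely on the event $y\in E$,*
$$M_T^*=O\big(m_T\log^2(2+T/m_T)\big).$$

The proof is in Appendix B. By (1), all labels but one halve the number of shattered sets when they are recorded. The learner does not know which label is the exception. We arrange what it records so that long runs of exceptions are unlikely enough for a union bound.

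*Proof of Theorem 2.4.* Necessity follows from Lemmas 5.1 and 4.3.

For sufficiency, fix a prior and apply Lemma 5.2 to the sets supplied by the growth condition. If $D_T(E)=o(T)$, then (2) gives $m_T=o(T)$, and hence $M_T^*=o(T)$. If $D_T(E)=O(R(T))$, then $m_T=O(R(T)\log T)$, and hence $M_T^*=O(R(T)\log^3T)$. By Fubini's theorem, one fixed value of $\xi$ achieves the bound almost surely under the prior. Lemma 4.2 gives one learner for all targets, and Lemma 5.1 converts it into the required agnostic learner. ∎

## 6 Worst-Case Rates and Bandit Feedback

For a path $x$, let $L_x$ be the set of label sequences all of whose prefixes are realizable along $x$. The *width* of a set $E$ is $\sup_t|\{y_t:y\in E\}|$.

**Lemma 6.1.** *Fix $x$.*

1. *If $\mathcal H$ has no infinite indifferent Littlestone tree, $L_x$ is countable.*
2. *If it has no infinite indifferent LCLL tree, $L_x$ is a countable union of sets with $\sup_TD_T<\infty$.*
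3. *If it has no infinite indifferent wide tree, $L_x$ is a countable union of sets of finite width.*

*Proof.* Call a set *small* if it has, respectively, at most one element, bounded LCL dimension, or finite width. Suppose $L_x$ is not a countable union of small sets. Delete from $L_x$ every cylinder $[s]$ for which $L_x\cap[s]$ is such a union. There are countably many cylinders, so the remainder $K$ is nonempty, and no nonempty set $K\cap[s]$ is small.

We build the tree in breadth-first order. Each node inherits a string whose cylinder meets $K$, starting with the empty string at the root. At a node $v$, extend this string to a string $s_v$ whose cylinder still meets $K$ and which covers all rounds used by earlier nodes. Let $h_v\in\mathcal H$ realize $s_v$.

Since $K\cap[s_v]$ is not small, finitely many of its members display the pattern required at $v$ on some later rounds. Place the instances of those rounds at $v$. Each of these members gives a child, which inherits that member's prefix through those rounds.

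If $v$ precedes $u$ and $w$ descends from $u$, then $s_w$ extends $s_u$, and $s_u$ covers the rounds of $v$. So the tree is indifferent, a contradiction. ∎

*Proof of Corollary 2.6.* Take a countable set of targets $g_i$ that is dense in the pseudometric $\rho$ of Appendix A. For any target $f$, almost surely every prefix of $(f(X_t))_t$ is a prefix of $(g_i(X_t))_t$ for some $i$. When $f$ is drawn from a prior, this event is jointly measurable. By Fubini's theorem, $\mu_x$ is therefore carried by $L_x$ for almost every $x$. Now combine Lemma 6.1 and (2) with Theorems 2.3 and 2.4. ∎

*Proof of Theorem 2.7.* **Upper bounds.** In case 1, enumerate $L_x$ and follow each sequence until it is wrong. This makes finitely many mistakes.

In case 2, intersect the covers from Lemma 6.1. This covers $L_x$ by nonempty sets $E_1,E_2,\dots$ with widths $K_i<\infty$ and LCL dimensions at most $d_i<\infty$. The Natarajan dimension is at most the LCL dimension, so by the lemma of Natarajan (1989), $E_i$ has at most $(K_i^2T)^{d_i}$ prefixes of length $T$.

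Let epoch $k$ end at round $T_k=2^{2^k}$. The learner holds an index $i$, initially $1$, and a set $V$. Whenever an epoch starts or $i$ changes, it resets $V$ to the length-$T_k$ prefixes of $E_i$. It predicts the plurality label of $V$. After a mistake it deletes the prefixes that voted for this label, and if $V$ becomes empty it increases $i$.

If the true sequence lies in $E_{i^*}$, the index never exceeds $i^*$. Each mistake deletes at least a $1/K_i$ fraction of $V$. So epoch $k$ contains at most $\sum_{i\le i^*}(1+K_id_i\ln(K_i^2T_k))=O(2^k)$ mistakes, and the total is $O(\log T)$.

For the agnostic bound, use the same cover, taking singletons in case 1. EXP4 has expected regret $O(\sqrt{nK\ln N})$ over $n$ rounds with $K$ actions per round and $N$ experts (Auer et al., 2002). On rounds $2^k\le t<2^{k+1}$, run it on the length-$2^{k+1}$ prefixes of $E_1,\dots,E_{i_k}$. Let $i_k\to\infty$ slowly enough that $K\le k$ and $\ln N\le k^2$ for large $k$. Every realizable sequence is eventually among the experts, so the regret is $O(\sqrt T\log^{3/2}T)$.

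**Lower bounds.** The lower bounds for Littlestone and LCLL trees already hold under full feedback. It remains to treat an infinite indifferent wide tree.

Keep a queue that initially contains the root. At step $i$, remove its first node $u$. Choose a descendant $v_i$ of $u$ that is deeper than $v_1,\dots,v_{i-1}$ and has at least $2^i$ children. Append those children to the queue. Let block $i$ of the instance sequence consist of $2^{i-1}$ copies of $x_{v_i}$.

Start a walk at $v_1$. At each step choose a uniformly random child and jump to the descendant chosen for it. The walk visits nodes $v_{i_1},v_{i_2},\dots$. Label block $j$ by $h_{v_{i_d}}(x_{v_j})$ for any $d$ with $i_d>j$. By indifference this does not depend on $d$, so the labels are realizable.

Given $v_{i_d}$, the labels before block $i_d$ are determined, while the label of that block is uniform on at least $2^{i_d}$ values. With probability at least $1/2$, all $2^{i_d-1}$ guesses in the block are wrong. So the expected error frequency at the end of this block is at least $1/4$. By the reverse Fatou lemma, some walk gives $\limsup_T\mathbb E[M_T]/T\ge1/4$. ∎

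## 7 Conclusion and Future Directions

With countably many labels, the typical branching dimension governs realizable learning of a process, and the typical LCL dimension governs agnostic learning. Under bandit feedback, wide trees are the only additional worst-case obstruction. Three questions remain.

- Which individual processes are learnable under bandit feedback? Theorem 2.7 takes the worst case over sequences.
- What happens with uncountably many labels? Appendix A uses separability of the space of targets.
- Lemma 4.2 is nonconstructive. For which natural classes can its learner be made explicit?

## A Omitted Proof for the Realizable Setting

*Proof of Lemma 4.2.* Equip the set $\mathcal F$ of targets with the pseudometric
$$\rho(f,g)=\sum_t2^{-t}\,\mathbb P\big(f(X_t)\ne g(X_t)\big).$$
This space is separable, because the $\sigma$-algebra is countably generated and $\mathcal Y$ is countable.

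For the bound $O(R)$, put $r_N(T)=NR(T)$. For the bound $o(T)$, fix $\varepsilon>0$ and put $r_N(T)=\varepsilon T+N$. In both cases $r_{N+1}\ge r_N+1$.

Given a potential $W$ and a target $f$, let $\underline W_T$ be the value of $W$ on the first $T$ examples. If $\mathsf M=M^*$, take instead the minimum of this value over all erasure patterns. Define
$$G_{N,n}(W,f)=\mathbb E\Big[\min_{T\le n}\min\{1,\,2^{r_N(T)}\underline W_T\}\Big].$$
This is concave in $W$, nonincreasing in $n$ and nondecreasing in $N$. Also,
$$|G_{N,n}(W,f)-G_{N,n}(W,g)|\le2^n\rho(f,g).\tag{3}$$
Put $G_N=\lim_nG_{N,n}$ and $G=\lim_NG_N$. If $\inf_T2^{r_N(T)}\underline W_T$ is positive for one $N$, it is at least $1$ for a larger $N$. Therefore
$$G(W,f)=\mathbb P\big(\exists N\ \forall T:\ \underline W_T\ge2^{-r_N(T)}\big).\tag{4}$$

**Step 1: uniform guarantees from finite priors.** Fix $N$, $v<1$ and a nonempty set $C\subseteq\mathcal F$. Suppose that
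$$\sup_W\int G_{N,n}(W,f)\,d\pi(f)\ge v$$
for every $n$ and every finitely supported distribution $\pi$ on $C$. We claim that one potential satisfies $G_N(W,f)\ge v$ for all $f\in C$.

Let $f_1,f_2,\dots$ be dense in $C$. Fan's (1953) minimax theorem allows the exchange of minimum and supremum for a payoff that is linear on a finite simplex and concave on a convex set. It gives potentials $W^k$ with $G_{N,k}(W^k,f_i)\ge v-1/k$ for all $i\le k$.

Put a probability measure on the set of all finite histories that, at length $t$, is equivalent to the law of $X_{\le t}$ times counting measure on labels. The $W^k$ are bounded in the corresponding $L^2$ space. By weak compactness and Mazur's lemma, there are $V^k\in\operatorname{conv}\{W^j:j\ge k\}$ that converge almost everywhere. Let $W=\liminf_kV^k$, which is a potential.

Concavity gives $G_{N,n}(V^k,f_i)\ge v-1/k$ when $k\ge\max\{n,i\}$. Bounded convergence gives $G_{N,n}(W,f_i)\ge v$. By (3) this extends to all of $C$, and letting $n\to\infty$ proves the claim.

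**Step 2: a countable cover.** Fix $v<1$. Call $C$ *easy* if some $W$ and $N$ satisfy $G_N(W,f)\ge v$ on $C$. We show that countably many easy sets cover $\mathcal F$.

Take the union of all open sets that have such a cover. By separability, this union has one too. Suppose its complement $K$ is nonempty. If an open set $U$ meets $K$, then $U\cap K$ is not easy, since otherwise $U$ would have a cover.

We build a finitely branching tree of open sets meeting $K$, with $\mathcal F$ at level $0$. Let $U$ be at level $N-1$. By Step 1, there are $n$, finitely many points $f_i\in U\cap K$, and probabilities $q_i$ such that $\sup_W\sum_iq_iG_{N,n}(W,f_i)<v$. By (3), we can choose open balls $U_i$ centered at $f_i$, with radius at most $2^{-N}$ and closure inside $U$, such that
$$\sum_iq_i\sup_{f\in U_i}G_N(W,f)\le v\qquad\text{for every }W.\tag{5}$$
These balls are the children of $U$.

Let $\omega$ be a random branch that moves to $U_i$ with probability $q_i$, and let $c_N$ be the center chosen at level $N$. Define $F(\omega,x)$ to be the eventual value of $c_N(x)$ if there is one, and $1$ otherwise. This map is jointly measurable.

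Since $\rho(c_N,c_{N+1})\le2^{-N}$, Borel–Cantelli shows that, for each $\omega$ and $t$, the value $c_N(X_t)$ almost surely stabilizes. So every prefix labeled by $F(\omega,\cdot)$ is almost surely also labeled by some $c_N$, and $F(\omega,\cdot)$ is a target. It is the $\rho$-limit of the $c_N$, so it lies in every ball on the branch.

Thus $F$ is a prior. By (5), $\mathbb E_\omega G_N(W,F(\omega,\cdot))\le v$ for all $N$ and $W$, and hence $\mathbb E_\omega G(W,F(\omega,\cdot))\le v$. But the hypothesis supplies a successful learner for this prior, and by (4) its potential makes this expectation equal to $1$. This contradiction shows that $K$ is empty.

**Step 3: one learner.** List as $W^1,W^2,\dots$ the potentials supplied by Step 2 for all $v=1-1/j$, and in the $o(T)$ case for all rational $\varepsilon>0$. Put $W=\sum_i2^{-i}W^i$. Since $r_{N+i}\ge r_N+i$, equation (4) gives $G(W,f)\ge G(W^i,f)$. So $G(W,f)=1$ for every target, and for every $\varepsilon$ in the $o(T)$ case. The learner obtained from $W$ almost surely satisfies $\mathsf M_T\le3r_N(T)$ for some $N$ and all $T$. ∎

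## B Omitted Proof for the Agnostic Setting

*Proof of Lemma 5.2.* Write $\mu=\mu_x$. The seed consists of independent uniform variables $\xi_t\in[0,1]$. Fix integers $1\le m\le T$, and put
$$\lambda=\log(eT/m)\ge1,\qquad\eta=2^{-6\lambda}.$$
For every real $k\ge m$,
$$\sum_{i\le k}\binom Ti\le(T/m)^k(1+m/T)^T\le2^{k\lambda}.\tag{6}$$

**Runs.** Given $y$, $\xi$ and a set $J\subseteq[T]$ with $|J|\le m$, define a *run* as follows. Start with $V_1=\mathcal Y^{\mathbb N}$. In round $t\le T$:

1. Let $p$ be the law of the $t$-th label under $\mu(\cdot\mid V_t)$. Let $\Lambda_t=\{a:p(a)\ge\eta\}$. List its elements as $a_1,a_2,\dots$ in order of decreasing probability, with ties broken by label.
2. If $|\Lambda_t|\le1$, let $Q_t=\emptyset$. Otherwise let $Q_t=\Lambda_t$ if $\xi_t\le p(a_2)/p(a_1)$, and $Q_t=\Lambda_t\setminus\{a_1\}$ if not.
3. Call the round a *hit* if $t\notin J$ and $y_t\in Q_t$. If $t\in J$ or the round is a hit, *record* the label by setting $V_{t+1}=\{y'\in V_t:y'_t=y_t\}$. Otherwise set $V_{t+1}=\{y'\in V_t:y'_t\notin Q_t\}$.

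For fixed $J$ and $\xi$, the possible sets $V_t$ form a countable partition, up to a null set. So almost surely $\mu(V_t)>0$, and given $\xi_{<t}$ and the run before round $t$, the conditional law of $y$ is $\mu(\cdot\mid V_t)$. Round $t$ uses only the law of the first $t$ labels, which is a measurable function of $x_{\le t}$.

**The learner.** An *expert* is specified by $T$, $m$, $J$, and at most $6m\lambda$ guessed hits. Each guessed hit is a round together with a position in that round's list. The expert simulates the run, reading the labels on $J$ from the data and taking the hits from its guesses. It predicts $a_1$. It predicts $1$ if the list is empty, if the simulation has become undefined, or after round $T$.

Lists have at most $1/\eta$ elements. By (6), the number of experts for a given pair $(T,m)$ is at most
$$2^{m\lambda}\cdot2^{6m\lambda^2}\cdot\eta^{-6m\lambda}\le2^{43m\lambda^2}.$$
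Give each of them weight $2^{-43m\lambda^2}/(2T^3)$. Over all pairs $(T,m)$, these weights sum to less than one. Our learner is the mixture from Lemma 4.1. It does not depend on $E$.

**Heavy and light labels.** We may replace $E$ by its closure, which is Borel and has the same finite prefixes. Take $T\ge2$ and $m=m_T$. If $m>T$ the claimed bound is trivial, so assume $m\le T$.

Fix $J$, and put $w_t=\sigma(E\cap V_t,\{t,\dots,T\})$. Call a label *heavy* in round $t$ if recording it would give $w_{t+1}>w_t/2$, and *light* otherwise. By (1), at most one label is heavy, and that label is determined by $V_t$.

The sequence $w_t$ is nonincreasing, and $w_1\le2^{m/2}$. If $y\in E$, then $w_{T+1}=1$. Hence on the event $y\in E$, at most $m/2$ light labels are recorded. We use this to bound two bad events.

*(a) $y\in E$, $|J|=m$, and $y_t\notin\Lambda_t$ for every $t\in J$.* In this case at least $m/2$ rounds of $J$ record a heavy label outside the list. In each round this has conditional probability at most $\eta$. So the event has probability at most
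$$2^m\eta^{m/2}\le2^{-2m\lambda}.$$

*(b) $y\in E$ and there are more than $6m\lambda$ hits.* Consider a round $t\notin J$ with $|\Lambda_t|\ge2$. Given the past, and averaging over $\xi_t$, a hit on $a_1$ has probability $p(a_2)$. For $j\ge2$, a hit on $a_j$ has probability $p(a_j)$. The largest of these probabilities occurs twice, and at most one label is heavy. So a light hit is at least as likely as a heavy hit, and
$$Z=(3/2)^{\#\text{heavy hits}}\,(1/2)^{\#\text{light hits}}$$
is a nonnegative supermartingale starting at $1$. On event (b), its final value is at least $(3/2)^{6m\lambda}3^{-m/2}\ge2^{2m\lambda}$. By Markov's inequality, (b) has probability at most $2^{-2m\lambda}$.

There are at most $2^{m\lambda}$ sets $J$. The probability that (a) or (b) occurs for any of them is therefore at most $2^{1-m\lambda}\le2/T^2$. By Borel–Cantelli, almost surely, for all large $T$, neither event occurs for any $J$.

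**Every erasure pattern.** Fix such an outcome with $y\in E$, such a $T$, and any set $S$. Build $J$ in time order, adding $t$ when $t\in S$ and $y_t\notin\Lambda_t$, and stopping if $|J|$ reaches $m$. This is well defined, because $\Lambda_t$ depends on $J$ only through $J\cap[t-1]$.

Since (a) fails, $|J|$ never reaches $m$. So $y_t\in\Lambda_t$ for all $t\in(S\cap[T])\setminus J$. Since (b) fails and $J\subseteq S$, some expert reproduces this run from the erased data. If that expert errs in a round of $(S\cap[T])\setminus J$, then $y_t\in\Lambda_t\setminus\{a_1\}\subseteq Q_t$, so the round is a hit. The expert thus makes at most $m+6m\lambda$ mistakes on $S\cap[T]$.

By Lemma 4.1, and since $m\ge2\log T$,
$$M_T^S\le3\big(m+6m\lambda+43m\lambda^2+\log(2T^3)\big)=O(m\lambda^2).$$
The bound is uniform in $S$, which proves the lemma. ∎
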